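\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ff}{\mathrm{FFN}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dhd}{d_{\mathrm{embd}}}

\title{A Short Proof of the Error Bounds for the\\ Conditional Asset Pricing Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the approximation theorem of Fu, Kong, Li and Mao for the conditional asset pricing transformer (CAP-T), and of the three estimation theorems that rest on it. The main step replaces coordinate charts and approximate division by a partition of unity made of clipped running sums. A ReLU transformer with three blocks evaluates the resulting approximant exactly, whatever the accuracy and the intrinsic dimension. Then, one maximal inequality handles both the return noise and the dependence among states, and one variance calculation handles local principal component analysis. As a result, we recover the rates for the conditional mean, the loadings, mispricing and risk compensation. The bounds hold in expectation, with constants that do not depend on the length of the local window.
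\end{abstract}

\noindent\textit{Keywords:} Asset pricing; Transformers; Partition of unity; Temporal dependence.

\section{Introduction}

A return forecast is easier to interpret when it can be split into a reward for bearing factor risk and a remainder due to mispricing. \citet{Fan} obtain such a split by combining neural networks with local principal component analysis (PCA); see \citet{SuWang} for the latter. Recently, \citet{Fu} replace the networks by transformers that read the whole cross section of firms. Their theory starts from an approximation theorem for vector-valued H\"older functions on a manifold (their Theorem~1). It passes through the initial regression and the loadings (Theorems~2 and~3), and ends with error bounds for the two pricing components (Theorem~4). Since the last result depends on all the others, we prove the whole chain.

The literature offers three routes to an approximation theorem of this kind. \citet{HL}, on whom \citet{Fu} build, work in charts. Their network computes local coordinates, approximates a localized target on each coordinate cube, approximates the indicator of each chart, and multiplies and adds the results. It has $O(\log d)$ blocks and feedforward depth $O(\log\epsilon^{-1})$, where $d$ is the intrinsic dimension and $\epsilon$ is the accuracy. A second route averages the values of the target on a finite net, in the tradition of \citet{Shepard}. Following \citet{CK}, \citet{Shen} take this route on a tube around the manifold. Their weights must be divided by their sum, so they develop transformer implementations of products, powers and approximate reciprocals, and use $O(d+\log\log\epsilon^{-1})$ blocks. Meanwhile, \citet{ShiLiao} let softmax attention perform the division and need only two blocks. Their network selects tokens approximately and must control the resulting errors. It also lies outside the ReLU attention class used in the theory of \citet{Fu}.

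In this work, we keep the net of the last two routes and remove the division. The paper makes two contributions.

First, we let the points of the net take turns at claiming weight until a total of one has been claimed. The weight left after each turn is a single ReLU applied to a running sum, and two attention heads compute all running sums at once. The network therefore has one block for distances, one for running sums, and one for the output. Each block is exact, so the only error estimate is one application of the H\"older condition. We need no bound on the overlap of the neighborhoods, and all $N$ outputs share the same partition of unity. Building such a partition in turns is classical: ours is an additive form of the product construction in \citet[Theorem~2.13]{Rudin}. The observation we add is that this form fits ReLU attention exactly. The head with which we select a pair of tokens is a special case of the Interaction Lemma of \citet{HL}, and we verify it directly.

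Second, we derive the statistical bounds by short arguments in expectation. The ideas in this part are known. We discretize the network weights as in \citet{SH} and \citet{HL}. We use the offset inequality of \citet{LRS}, which \citet{ZSM} apply to martingale noise. We compare sample and population norms in one direction only, following \citet{Mendelson} and \citet{ZT}, and remove dependence as in \citet{Yu}. The perturbation step is a simple case of the argument of \citet{DK}, with bases aligned as in \citet{YWS}. Each step is proved in the form we need, so only textbook facts are taken for granted.

Section~\ref{sec:model} fixes the model, the network class and the estimators. Section~\ref{sec:theory} states the assumptions and theorems, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{The Model and Methodology}\label{sec:model}

In this section, we recall the setting of \citet{Fu}. We identify an $N\times P$ matrix of characteristics with a vector in $\R^D$, where $D:=NP$, and write $\sigma(a):=\max\{a,0\}$.

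\subsection{Conditional Factor Model}

Excess returns $\bm y_t\in\R^N$ and states $X_{t-1}\in\R^D$, for $t=1,\ldots,T$ with $T\ge3$, satisfy
\[
\bm y_t=f(X_{t-1})+\bm\nu_t,\qquad
f=g_\alpha+g_\risk,\qquad
\bm\nu_t=\bm\beta_t\bm\zeta_t+\bm u_t .
\]
Here $\bm\beta_t:=\bm\beta(X_{t-1})\in\R^{N\times K}$ holds the loadings, $g_\risk(X)=\bm\beta(X)\bm\lambda(X)$ is risk compensation, and $g_\alpha$ is mispricing. Each of the sequences $(\bm\zeta_t)$ and $(\bm u_t)$ is i.i.d.\ with mean zero, and the two are independent. Their covariance matrices are $\Sigma_\zeta$ and $\Sigma_u$. With $\bar Q_T$ the average of the laws of $X_0,\ldots,X_{T-1}$, errors are measured by
\[
\|G\|_T^2:=\frac1T\sum_{t=1}^T\|G(X_{t-1})\|_2^2,\qquad
\|G\|_Q^2:=\int\|G\|_2^2\,d\bar Q_T .
\]
We also apply $\|\cdot\|_T$ and its inner product $\langle\cdot,\cdot\rangle_T$ to sequences of vectors indexed by $t$.

\subsection{Transformer Pricing Functions}

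We use the ReLU architecture of \citet{HL}, with one output branch per firm. An input $x$ is embedded as $l$ tokens
\[
\bm h_j=\bigl((Ux)_j,\ 0,\ \cos\omega_j,\ \sin\omega_j,\ 1\bigr)^\top,
\qquad \omega_j:=\frac{j\pi}{2l},\qquad U\in\R^{l\times D},
\]
padded with zeros if the token dimension $\dhd$ exceeds five. A block with $m$ heads updates all tokens by
\[
\bm h_j\leftarrow\bm h_j+\sum_{i=1}^m\sum_{k=1}^l
\sigma\bigl(\langle W_Q^i\bm h_j,W_K^i\bm h_k\rangle\bigr)W_V^i\bm h_k,
\qquad\text{and then}\qquad
\bm h_j\leftarrow\bm h_j+\ff(\bm h_j).
\]
The attention matrices are $\dhd\times\dhd$. The map $\ff$ consists of $L_\ff$ affine maps separated by $\sigma$, with hidden width $w_\ff$. There are $L_T$ blocks. The last $L_{\mathrm{para}}$ of them, where $1\le L_{\mathrm{para}}<L_T$, run in $N$ parallel branches with separate weights. Output $i$ is the first entry of the last token of branch $i$.

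The class $\F=\F(L_T,L_\ff,w_\ff,l,\dhd,m,R,\kappa)$ consists of the networks $F$ whose weights lie in $[-\kappa,\kappa]$ and which satisfy $\|F(x)\|_2\le R$ for all $x\in\R^D$.\footnote{\citet{Fu} place their formal block definitions and their proofs in a supplement that we have not seen. Our definition follows their main text and the architecture on which they build. The end of Appendix~\ref{app:approx} covers other conventions for the embedding and the output.}

\subsection{The Estimation Algorithm}

We describe the version analyzed by \citet{Fu}, which forms targets at all $T$ dates. Minimizers and eigenvectors are chosen measurably.

\medskip\noindent\textbf{S1. Fit the mean.}
Let $\widehat f$ minimize $\|\bm y-F\|_T$ over $F\in\F$, and put $\widehat{\bm\nu}_t:=\bm y_t-\widehat f(X_{t-1})$.

\medskip\noindent\textbf{S2. Run local PCA.}
Take $h\le1/2$ such that $Th\ge2$ is an integer. The window $\mathcal W_t$ is $\{1,\ldots,Th\}$ if $t\le Th$, and $\{t-Th,\ldots,t-1\}$ otherwise. The weights $w_{s,t}$ vanish for $s\notin\mathcal W_t$. On $\mathcal W_t$ they are proportional to $\{1-(s-t)^2/(Th)^2\}^2$ and sum to one. Let the columns of $\widehat{\bm\beta}_t/\sqrt N$ be $K$ leading orthonormal eigenvectors of
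\[
\widehat{\bm Z}_t:=\sum_s w_{s,t}\widehat{\bm\nu}_s\widehat{\bm\nu}_s^\top .
\]
Write $\widehat\Pi_t$ and $\Pi_t$ for the orthogonal projections onto the column spaces of $\widehat{\bm\beta}_t$ and $\bm\beta_t$.

\medskip\noindent\textbf{S3. Form the targets.}
Set $\widetilde g_{\risk,t}:=\widehat\Pi_t\widehat f(X_{t-1})$ and $\widetilde g_{\alpha,t}:=(I_N-\widehat\Pi_t)\widehat f(X_{t-1})$.

\medskip\noindent\textbf{S4. Fit the components.}
Let $\widehat g_\alpha$ and $\widehat g_\risk$ minimize $\|\widetilde g_\alpha-F\|_T$ and $\|\widetilde g_\risk-F\|_T$, respectively, over $F\in\F$.

\section{Theory}\label{sec:theory}

We first list the conditions that the proofs use. Each follows from the assumption with the same number in \citet{Fu}. A $\rho$-net of a set is a subset that comes within distance $\rho$ of every point of the set.

\begin{assumption}[Low-Dimensional States]\label{a1}
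The states lie in a compact set $\M\subset\{x\in\R^D:\|x\|_2\le M\}$, where $M\ge1$. For some $d\ge1$ and every $\rho>0$, the set $\M$ has a $\rho$-net with at most $C_\M(1+\rho^{-d})$ points.
\end{assumption}

A compact $d$-dimensional $C^2$ submanifold is a finite union of Lipschitz images of $[0,1]^d$, and the images of a grid supply the required net. We make no other use of the manifold, its reach, or the rank restriction. Covering conditions play a similar role for feedforward networks in \citet{NI}.

\begin{assumption}[Regularity of the Pricing Functions]\label{a2}
There are $\beta\in(0,1]$ and $H_f,R>0$ such that each $g\in\{f,g_\alpha,g_\risk\}$ satisfies $\|g(x)\|_2\le R$ and $\|g(x)-g(x')\|_2\le H_f\|x-x'\|_2^\beta$ on $\M$.
\end{assumption}

\begin{assumption}[Dependence and Innovations]\label{a3}
\leavevmode
\begin{itemize}
\item[(i)] For all $t$ and $k\ge1$, the joint law of $(X_0,\ldots,X_t)$ and $(X_{t+k},\ldots,X_{T-1})$ is within total variation distance $\beta_{\mathrm{mix}}(k)\le Ce^{-ck}$ of the product of their laws.
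\item[(ii)] Let $\mathcal J_{t-1}$ be generated by $X_0,\ldots,X_{t-1},\bm y_1,\ldots,\bm y_{t-1}$. For some $\sigma_\nu>0$ and all $\bm a\in\R^N$,
\[
\E\bigl(e^{\bm a^\top\bm\nu_t}\mid\mathcal J_{t-1}\bigr)\le e^{\sigma_\nu^2\|\bm a\|_2^2/2}.
\]
The entries of $\bm\zeta_t$ and $\bm u_t$ have fourth moments at most $C$.
\end{itemize}
\end{assumption}

\begin{assumption}[Slowly Varying Loadings]\label{a4}
Almost surely, $\|\bm\beta_s-\bm\beta_t\|_F^2\le N\delta_\beta^2$ whenever $|s-t|\le Th$.
\end{assumption}

\begin{assumption}[Identification and Factor Strength]\label{a5}
The number $K$ is fixed, $1\le K<N$, $R^2\le CN$, and $\|\Sigma_u\|_\op\le C$. Almost surely, for every $t$, we have $\bm\beta_t^\top g_\alpha(X_{t-1})=\bm0$, and the eigenvalues of $\bm\beta_t^\top\bm\beta_t/N$ and of $\Sigma_\zeta$ lie in $[c,C]$.
\end{assumption}

Throughout, $c$ and $C$ are positive constants. The value of $C$ may change between formulas, but it depends only on $K$ and on the constants $c,C$ in these assumptions. The notation $O(\cdot)$ may also hide $\M,N,P,\beta,H_f$ and $R$, while $\widetilde O(\cdot)$ further hides $\sigma_\nu$ and logarithms.

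\subsection{Approximation and Estimation Bounds}

\begin{theorem}[Approximation with Three Blocks]\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\epsilon\in(0,1)$. Put $\rho:=\frac12(\epsilon/H_f)^{1/\beta}$, and let $n$ be the least size of a $\rho$-net of $\M$. Suppose that
\begin{equation}\label{eq:lower}
\begin{gathered}
L_T\ge3,\qquad L_\ff\ge2,\qquad w_\ff\ge3,\qquad \dhd\ge5,\\
l\ge n+D,\qquad m\ge n+2,\qquad \kappa\ge4l^2+2M^2(1+\rho^{-2})+2R .
\end{gathered}
\end{equation}
Then, for each $g\in\{f,g_\alpha,g_\risk\}$, some $F_g\in\F$ satisfies $\sup_{x\in\M}\|F_g(x)-g(x)\|_2\le\epsilon$.
\end{theorem}

Call $\F$ the \emph{basic class} if equality holds throughout \eqref{eq:lower} and $L_{\mathrm{para}}=1$. Since $n=O(\epsilon^{-d/\beta})$ and $d\ge1$, the basic class meets every bound in Theorem~1 of \citet{Fu}, namely
\begin{equation}\label{eq:upper}
\begin{gathered}
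L_T=O(\log 2d),\qquad L_\ff=O(\log(2/\epsilon)),\qquad w_\ff,\ \dhd=O(1),\\
l,\ m=O(d\epsilon^{-d/\beta}),\qquad \kappa=O(d^2\epsilon^{-2d/\beta}),\qquad L_{\mathrm{para}}<L_T .
\end{gathered}
\end{equation}
The factors of two only keep the logarithms away from zero. Thus Theorem~\ref{t1} contains their approximation theorem, with both depths reduced to absolute constants.

From now on, $\F$ is any class satisfying \eqref{eq:lower}. Let $p$ be its number of weights, and define
\[
\Lambda:=\max\{\kappa,m,\dhd,w_\ff\},\qquad
\mathcal E:=p\,3^{L_T}L_\ff\log(\Lambda T),
\]
\[
\varphi^2:=(1+R^2+\sigma_\nu^2)\frac{\mathcal E\log T}{T},\qquad
\eta^2:=\frac N{Th}+N\delta_\beta^2+\frac1N .
\]

\begin{theorem}[Error of the Initial Regression]\label{t2}
Under Assumptions~\ref{a1}--\ref{a3},
\[
\E\|\widehat f-f\|_T^2+\E\|\widehat f-f\|_Q^2\le C(\epsilon^2+\varphi^2).
\]
\end{theorem}

The basic class has $p\le Dl+CNm\le CDl$, so $\mathcal E\le CNP(n+NP)\log(\kappa T)$. In particular, $\varphi^2=\widetilde O(NPd^2\epsilon^{-d/\beta}/T)$, as in \citet{Fu}. The same order holds for any larger class obeying \eqref{eq:upper}, because then $p=O(\epsilon^{-d/\beta})$ and $3^{L_T}$ is bounded independently of $\epsilon$ and $T$. The choice $\epsilon=T^{-\beta/(2\beta+d)}$ gives the rate $\widetilde O(NPd^2T^{-2\beta/(2\beta+d)})$.

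\begin{theorem}[Error of the Local Loadings]\label{t3}
Under Assumptions~\ref{a1}--\ref{a5}, there are matrices $H_t$ with $N^{-1}H_t^\top\bm\beta_t^\top\bm\beta_tH_t=I_K$ and $\|H_t\|_\op+\|H_t^{-1}\|_\op\le C$ such that
\[
\frac1T\sum_{t=1}^T\E\|\widehat{\bm\beta}_t-\bm\beta_tH_t\|_F^2
\le\frac NT\sum_{t=1}^T\E\|\widehat\Pi_t-\Pi_t\|_F^2
\le C(\epsilon^2+\varphi^2+\eta^2).
\]
\end{theorem}

The targets in S3 depend on the loadings only through $\widehat\Pi_t$. The second inequality is therefore all that the final result requires.

\begin{theorem}[Error of the Pricing Components]\label{t4}
Under Assumptions~\ref{a1}--\ref{a5}, each of the pairs $(\widehat g,g)=(\widehat g_\alpha,g_\alpha)$, $(\widehat g_\risk,g_\risk)$ and $(\widehat g_\alpha+\widehat g_\risk,f)$ satisfies
\[
\E\|\widehat g-g\|_T^2+\E\|\widehat g-g\|_Q^2\le C(\epsilon^2+\varphi^2+\eta^2).
\]
\end{theorem}

By Markov's inequality, Theorems~\ref{t2}--\ref{t4} imply the $O_p$ statements with the same numbers in \citet{Fu}. Note that their Assumption~4 holds $Th$ fixed. In that case $\eta^2$ has order $N$, and the last two $O_p$ statements already follow from $\|\widehat{\bm\beta}_t-\bm\beta_tH_t\|_F^2\le4NK$ and $R^2\le CN$. Our proofs do not use this shortcut. The constant $C$ is free of $Th$ and $\delta_\beta$, so the bounds also cover growing windows and vanishing loading variation.

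\section{Conclusion}\label{sec:conclusion}

This paper derives the approximation and estimation theory of CAP-T from an explicit average of values of the target function. Clipped running sums normalize the average without division, and three ReLU blocks compute it exactly. The statistical bounds then follow from elementary inequalities.

However, an average with nonnegative weights cannot in general exploit high orders of smoothness. A natural extension is to attach local polynomials to the same partition of unity.

\appendix

\section{Proof of Theorem~\ref{t1}}\label{app:approx}

\noindent\textbf{Step 1. The approximant.}
Let $z_1,\ldots,z_n$ be a $\rho$-net of $\M$. Put $r_0:=1$ and
\[
\psi_j(x):=\sigma\bigl(2-\|x-z_j\|_2^2/\rho^2\bigr),\qquad
r_j:=\sigma(1-\psi_1-\cdots-\psi_j).
\]
Define
\begin{equation}\label{eq:F}
F_g:=g(z_1)+\sum_{j=1}^{n-1}r_j\{g(z_{j+1})-g(z_j)\}
=\sum_{j=1}^n(r_{j-1}-r_j)\,g(z_j)+r_n\,g(z_n).
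\end{equation}
Since $1=r_0\ge r_1\ge\cdots\ge r_n\ge0$, the last expression is a convex combination. Hence $\|F_g\|_2\le R$ on all of $\R^D$.

Now let $x\in\M$. Some $\psi_j(x)$ is at least one, so $r_n(x)=0$. Moreover, $r_{j-1}(x)>r_j(x)$ forces $\psi_j(x)>0$, and thus $\|x-z_j\|_2<2\rho$. Every value $g(z_j)$ with positive weight is therefore within $H_f(2\rho)^\beta=\epsilon$ of $g(x)$, and so is $F_g(x)$.

\medskip\noindent\textbf{Step 2. Three identities.}
Write the tokens as $\bm h_j=(a_j,b_j,\cos\omega_j,\sin\omega_j,1)^\top$. Only $a_j$ and $b_j$ will change. With $W_K=I$, any bilinear form in $(\bm h_j,\bm h_k)$ is an attention score. Because the last coordinate is one, every argument of $\sigma$ below is such a form:
\begin{align}
\sigma\bigl(1-2l^2\{2-\cos(\omega_j-\omega_{j_0})-\cos(\omega_k-\omega_{k_0})\}\bigr)
&=\mathbf 1\{j=j_0,\ k=k_0\},\label{eq:copy}\\
\sigma\bigl(1+l\sin(\omega_j-\omega_k)\bigr)-\sigma\bigl(l\sin(\omega_j-\omega_k)\bigr)
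&=\mathbf 1\{k\le j\},\label{eq:prefix}\\
\sigma(a_k)a_k-\sigma(-a_k)a_k&=a_k^2.\label{eq:square}
\end{align}
For the first two, note that distinct angles differ by some $\omega\in[\pi/(2l),\pi/2]$. For such $\omega$ we have $1-\cos\omega\ge2\omega^2/\pi^2\ge1/(2l^2)$ and $\sin\omega\ge2\omega/\pi\ge1/l$. We call a head with the score in \eqref{eq:copy} a \emph{copy head}. It adds a chosen affine function of $(a_{k_0},b_{k_0})$ to token $j_0$ and leaves the other tokens alone.

\medskip\noindent\textbf{Step 3. The network.}
Put $\gamma:=nM^2$, so that $\gamma I_D-\sum_jz_jz_j^\top$ is positive semidefinite. Let the rows of $U$ be $z_1^\top,\ldots,z_n^\top$, then the $D$ rows of the symmetric square root of this matrix, and then zeros. Then $U^\top U=\gamma I_D$. Initially, therefore, $a_j=z_j^\top x$ for $j\le n$, $\sum_ka_k^2=\gamma\|x\|_2^2$, and every $b_j$ is zero.

\emph{Block 1.} For each $j\le n$, a copy head adds $2+(2a_j-\|z_j\|_2^2)/\rho^2$ to $b_j$. By \eqref{eq:square}, two more heads add $-\sum_ka_k^2/(\gamma\rho^2)$ to every $b_j$. Now $b_j=2-\|x-z_j\|_2^2/\rho^2$ for $j\le n$. The feedforward map adds $(\sigma(-a)-\sigma(a),\ \sigma(-b))$ to $(a,b)$, which gives $(0,\sigma(b))$. Token $j\le n$ now holds $(0,\psi_j(x))$.

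\emph{Block 2.} By \eqref{eq:prefix}, two heads add $\sum_{k\le j}b_k$ to every $a_j$. The feedforward map adds $(-\sigma(a),\ \sigma(1-a)-\sigma(b))$ to $(a,b)$. Since $a,b\ge0$, this gives $(0,\sigma(1-a))$. Token $j\le n$ now holds $(0,r_j(x))$, and $a_l=0$.

\emph{Block 3.} In branch $i$, we use $n$ copy heads to add to $a_l$ the $i$th coordinates of $g(z_1)$ and of $b_j\{g(z_{j+1})-g(z_j)\}$ for $j<n$. The feedforward map is zero. By \eqref{eq:F}, the output is exactly $F_g(x)$.

Each block uses at most $n+2$ heads and three hidden units. The entries of $U$ are at most $\sqrt\gamma\le n+M^2$ in absolute value. The query weights are bounded by $4l^2$, the value weights by $\max\{2,2M^2/\rho^2,2R\}$, and all other weights by one. Thus $F_g\in\F$. In a larger class, set the unused weights to zero, let extra feedforward layers pass on the nonnegative hidden values, place Block~3 last, and repeat Block~2 in each branch if needed.\qed

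\medskip
The construction adapts to other conventions. If $U$ must be the embedding that pads $x$ with zeros, take $\gamma=1$. Then replace the $j$th copy head of Block~1 by $D$ copy heads, the $k$th of which adds $2/D+(2z_{jk}a_k-z_{jk}^2)/\rho^2$ to $b_j$. If the outputs are read from $N$ tokens of an unbranched network, put all $Nn$ heads of Block~3 in one block and direct them to those tokens. A factor $\dhd^{-1/2}$ in the scores is absorbed by $W_Q$. In each case \eqref{eq:upper} still holds.

\section{Proof of Theorem~\ref{t2}}\label{app:regression}

\begin{lemma}[A Finite Net]\label{l:net}
In the norm $\sup_{x\in\M}\|F(x)\|_2$, the class $\F$ has a $T^{-1}$-net $\G$ with $\log|\G|\le C\mathcal E$.
\end{lemma}

\begin{proof}
Say that a scalar function of $(\theta,x)\in[-\kappa,\kappa]^p\times\M$ has \emph{size} $A$ if it is bounded by $A$ and is $A$-Lipschitz in the weights $\theta$ for the maximum norm. Sizes add under sums and are preserved by $\sigma$. A product of functions of sizes $A$ and $A'$ has size $2AA'$.

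By \eqref{eq:lower}, $\Lambda$ also bounds $l$, $D$ and $M$, so the initial token entries have size $\Lambda^4$. An affine layer turns size $A\ge1$ into $\Lambda^4A$. Attention multiplies three such quantities and sums over at most $\Lambda$ coordinates, tokens and heads each. Hence a block turns size $A$ into $\Lambda^{CL_\ff}A^3$, and the outputs have a size $A$ with $\log A\le C3^{L_T}L_\ff\log\Lambda$. Cut the cube of weights into at most $(1+2\kappa\sqrt NAT)^p$ cells of side at most $1/(\sqrt NAT)$. Choose one member of $\F$ from each cell that contains one.
\end{proof}

We apply the following maximal inequality twice. If $\E e^{Y_G}\le1$ for every $G\in\G$, then Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_{G\in\G}Y_G\le\log\sum_{G\in\G}\E e^{Y_G}\le C\mathcal E .
\end{equation}

\begin{lemma}[From Sample Error to Population Error]\label{l:transfer}
For $g\in\{f,g_\alpha,g_\risk\}$ and any random element $\widehat g$ of $\F$,
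\[
\E\|\widehat g-g\|_Q^2\le8\,\E\|\widehat g-g\|_T^2+C\varphi^2 .
\]
\end{lemma}

\begin{proof}
For $G\in\G$, put $V_t(G):=\|(G-g)(X_{t-1})\|_2^2/(4R^2)\in[0,1]$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\E\exp\{\frac12\E V_t(G)-V_t(G)\}\le1$. Split the dates into residue classes $I$ modulo $q:=\lceil2c^{-1}\log T\rceil$, and let
\[
Y_I:=\max_{G\in\G}\sum_{t\in I}\bigl\{\tfrac12\E V_t(G)-V_t(G)\bigr\}.
\]
If the states $X_{t-1}$, $t\in I$, were independent, \eqref{eq:max} would give $\E Y_I\le C\mathcal E$. Detaching one date at a time by Assumption~\ref{a3}(i) shows that their joint law is within total variation distance $|I|\beta_{\mathrm{mix}}(q)$ of the product of their marginals. As $|Y_I|\le|I|$, it follows that $\E Y_I\le C\mathcal E+2|I|^2\beta_{\mathrm{mix}}(q)$. Summing over the classes yields
\[
\E\max_{G\in\G}\bigl\{\|G-g\|_Q^2-2\|G-g\|_T^2\bigr\}
\le\frac{8R^2}{T}\bigl\{Cq\mathcal E+2T^2\beta_{\mathrm{mix}}(q)\bigr\}\le C\varphi^2 .
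\]
To finish, take $G\in\G$ within $1/T$ of $\widehat g$, and use $\|\widehat g-g\|_Q^2\le2\|G-g\|_Q^2+2T^{-2}$ and $\|G-g\|_T^2\le2\|\widehat g-g\|_T^2+2T^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Assumption~\ref{a3}(ii) implies $\E(\bm\nu_t\mid\mathcal J_{t-1})=\bm0$ and $\E\|\bm\nu_t\|_2^2\le N\sigma_\nu^2$. In particular, $\E\langle\bm\nu,F_f-f\rangle_T=0$ for the approximant $F_f$ of Theorem~\ref{t1}. Expanding $\|\bm y-\widehat f\|_T^2\le\|\bm y-F_f\|_T^2$ therefore gives $\E\|\widehat f-f\|_T^2\le\epsilon^2+2\E\langle\bm\nu,\widehat f-f\rangle_T$. We double this inequality, rearrange, and replace $\widehat f$ by a nearest point of $\G$:
\begin{align*}
\E\|\widehat f-f\|_T^2
&\le2\epsilon^2+\E\bigl\{4\langle\bm\nu,\widehat f-f\rangle_T-\|\widehat f-f\|_T^2\bigr\}\\
&\le2\epsilon^2+\E\max_{G\in\G}\bigl\{4\langle\bm\nu,G-f\rangle_T-\tfrac12\|G-f\|_T^2\bigr\}
+\frac{4\sigma_\nu\sqrt N}{T}+\frac1{T^2}.
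\end{align*}
With $\bm a_t:=(G-f)(X_{t-1})/(4\sigma_\nu^2)$, the expression under the maximum equals $16\sigma_\nu^2Y_G/T$, where
\[
Y_G:=\sum_{t=1}^T\bigl(\bm a_t^\top\bm\nu_t-\tfrac12\sigma_\nu^2\|\bm a_t\|_2^2\bigr).
\]
Since $\bm a_t$ is $\mathcal J_{t-1}$-measurable, successive conditioning gives $\E e^{Y_G}\le1$. By \eqref{eq:max} and $N\le p\le\mathcal E$, we obtain $\E\|\widehat f-f\|_T^2\le2\epsilon^2+C\varphi^2$. Lemma~\ref{l:transfer} supplies the population bound.
\end{proof}

\section{Proofs of Theorems~\ref{t3} and~\ref{t4}}\label{app:components}

\begin{proof}[Proof of Theorem~\ref{t3}]
\textbf{Step 1. Two error terms.}
Each window $\mathcal W_t$ contains at least $\lfloor Th/2\rfloor\ge Th/3$ dates within $Th/2$ of $t$, and there the kernel is at least $9/16$ of its maximum. Thus $w_{s,t}\le6/(Th)$. Each date belongs to at most $2Th+1$ windows, so $\sum_tw_{s,t}\le15$.

Fix $t$, and write $\widehat{\bm\nu}_s/\sqrt N=L\bm v_s+\bm e_s$, where
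\[
L:=\bigl(\bm\beta_t/\sqrt N,\ I_N\bigr),\qquad
\bm v_s:=\begin{pmatrix}\bm\zeta_s\\ \bm u_s/\sqrt N\end{pmatrix},\qquad
\bm e_s:=\frac{(\bm\beta_s-\bm\beta_t)\bm\zeta_s+(f-\widehat f)(X_{s-1})}{\sqrt N}.
\]
Put $S:=\sum_sw_{s,t}\bm v_s\bm v_s^\top$, $\xi_t:=\|S-\E S\|_F$ and $\chi_t:=(\sum_sw_{s,t}\|\bm e_s\|_2^2)^{1/2}$. The $\bm v_s$ are i.i.d.\ with $\E\|\bm v_s\|_2^4\le C$. Adding variances gives the first of the following bounds, and Assumption~\ref{a4} gives the second:
\begin{equation}\label{eq:two}
\E\xi_t^2\le C\sum_sw_{s,t}^2\le\frac C{Th},\qquad
\frac1T\sum_{t=1}^T\E\chi_t^2\le C\delta_\beta^2+\frac{30}N\,\E\|\widehat f-f\|_T^2 .
\end{equation}

\medskip\noindent\textbf{Step 2. The projections.}
This step is deterministic, so dependence between the loadings, the innovations and $\widehat f$ plays no role. We claim that
\begin{equation}\label{eq:proj}
\|\widehat\Pi_t-\Pi_t\|_F\le C(\xi_t+\chi_t+N^{-1}).
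\end{equation}
The left side is at most $\sqrt{2K}$, so we may assume $\xi_t,\chi_t\le1$. The matrix $A:=\bm\beta_t\Sigma_\zeta\bm\beta_t^\top/N$ has the same range as $\Pi_t$, and its $K$ nonzero eigenvalues are at least $c^2$. We have $L(\E S)L^\top=A+\Sigma_u/N$ and $\|L\|_\op+\|S\|_\op\le C$. Expanding $\widehat{\bm Z}_t$ and applying the Cauchy--Schwarz inequality to the cross terms gives
\[
\Delta:=\|\widehat{\bm Z}_t/N-A\|_\op
\le C\xi_t+\frac CN+2\|LSL^\top\|_\op^{1/2}\chi_t+\chi_t^2
\le C(\xi_t+\chi_t+N^{-1}).
\]
The norm $\|(I_N-\widehat\Pi_t)\widehat{\bm Z}_t/N\|_\op$ is the $(K+1)$st largest eigenvalue of $\widehat{\bm Z}_t/N$. It is at most $\Delta$ by the min--max principle, since $A$ has rank $K$. Hence $\|(I_N-\widehat\Pi_t)A\|_\op\le2\Delta$. Multiplying by the pseudoinverse of $A$ gives $\|(I_N-\widehat\Pi_t)\Pi_t\|_\op\le2\Delta/c^2$. Now \eqref{eq:proj} follows from
\[
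\|\widehat\Pi_t-\Pi_t\|_F^2=2K-2\operatorname{tr}(\widehat\Pi_t\Pi_t)
=2\|(I_N-\widehat\Pi_t)\Pi_t\|_F^2\le8K\Delta^2/c^4 .
\]
Squaring \eqref{eq:proj} and using \eqref{eq:two} and Theorem~\ref{t2} proves the second inequality of the theorem.

\medskip\noindent\textbf{Step 3. The factor coordinates.}
Let $J:=(\bm\beta_t^\top\bm\beta_t/N)^{-1/2}$. Both $\bm\beta_tJ/\sqrt N$ and $\widehat{\bm\beta}_t/\sqrt N$ have orthonormal columns. Hence there is a singular value decomposition $J\bm\beta_t^\top\widehat{\bm\beta}_t/N=O_1\operatorname{diag}(\mu_1,\ldots,\mu_K)O_2^\top$ with all $\mu_k\in[0,1]$. The matrix $H_t:=JO_1O_2^\top$ has the stated normalization and norm bounds, and
\[
\|\widehat{\bm\beta}_t-\bm\beta_tH_t\|_F^2
=2N\sum_k(1-\mu_k)\le2N\sum_k(1-\mu_k^2)=N\|\widehat\Pi_t-\Pi_t\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
At the state $X_{t-1}$, identification gives $g_\risk=\Pi_tf$ and $g_\alpha=(I_N-\Pi_t)f$. At that state, therefore,
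\begin{align*}
\widetilde g_{\risk,t}-g_\risk&=\widehat\Pi_t(\widehat f-f)+(\widehat\Pi_t-\Pi_t)f,\\
\widetilde g_{\alpha,t}-g_\alpha&=(I_N-\widehat\Pi_t)(\widehat f-f)-(\widehat\Pi_t-\Pi_t)f .
\end{align*}
Let $g$ be either component, with target $\widetilde g$ and estimator $\widehat g$. Since $\|f\|_2^2\le R^2\le CN$, Theorems~\ref{t2} and~\ref{t3} give $\E\|\widetilde g-g\|_T^2\le C(\epsilon^2+\varphi^2+\eta^2)$. Because $\widehat g$ fits the target at least as well as $F_g$ does,
\[
\|\widehat g-g\|_T\le\|F_g-\widetilde g\|_T+\|\widetilde g-g\|_T\le\epsilon+2\|\widetilde g-g\|_T .
\]
This proves the sample bound, and Lemma~\ref{l:transfer} turns it into the population bound. The triangle inequality gives the result for the sum.
\end{proof}

\end{document}
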